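\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\R}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\sN}{{\mathcal N}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}

\renewenvironment{proof}{\noindent{\bf Proof:} }{\hfill $\square$ \medskip}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\Large \sc An Elementary Derivation of the Variance of the\\[.05in]
Delaunay Tessellation Field Estimator}\\[.3in]
Claude. Autonomous unpublished manuscript\\[.2in]
\end{center}

\begin{quote}
{\footnotesize
\noindent
{\bf Abstract}\\
A short proof is given of Van Lieshout's theorem that the Delaunay
tessellation field estimator has asymptotic variance $2\lambda^2(2-\pi^2/6)$
for a Poisson process of intensity $\lambda$ on the line. It needs neither
Palm theory nor special functions, and a single pathwise inequality disposes
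of all edge effects. The variance formula in arbitrary dimension follows from
one application of the Mecke formula.\\[0.1in]

\noindent
{\em Keywords \& Phrases:}
Delaunay tessellation field estimator, edge effect, exponential spacings,
intensity function, Mecke formula, Poisson point process.

\noindent
{\em 2020 Mathematics Subject Classification:}
60G55, 62M30.
}
\end{quote}

\section{Preliminaries and notation}

Unless stated otherwise, $\Phi$ is a stationary Poisson point process on
$\R^d$ with intensity $\lambda>0$. We write $|\cdot|$ for $d$-volume. A
{\em Delaunay cell\/} of a point pattern $\varphi$ is a closed simplex with
vertices in $\varphi$ whose open circumscribed ball contains no point of
$\varphi$. For $\varphi=\Phi$, as well as for $\varphi=\Phi\cup\{x\}$ with $x$
fixed, these cells almost surely form a locally finite tessellation of $\R^d$
\cite{Moll94}.

For $x\in\varphi$, the {\em contiguous Voronoi cell\/} $W(x\mid\varphi)$ is the
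union of the cells that have $x$ as a vertex. The other vertices of these cells
make up the set $\sN(x\mid\varphi)$ of {\em neighbours\/} of $x$. Hence the
contiguous cells of two different points overlap in a set of positive volume
only if the points are neighbours. All these constructions commute with
translations and dilations. On the line, the Delaunay cells are the intervals
between successive points, and $W(x\mid\varphi)$ runs from the predecessor of
$x$ to its successor.

Two textbook properties of $\Phi$ will be used \cite[Chapters~4 and~7]{LastPenr17}.
The first, needed in Section~\ref{S:space} only, is the {\em Mecke formula\/}
\begin{equation}
\label{e:Mecke}
\EE\left[\sum_{x\in\Phi} h(x,\Phi)\right]
=\lambda\int_{\R^d}\EE\left[h(x,\Phi\cup\{x\})\right]dx
\end{equation}
for measurable $h\geq0$. The second is that, for $d=1$, the origin and the
points of $\Phi$ cut the line into {\em spacings\/} whose lengths are
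independent and exponentially distributed with rate $\lambda$.

\section{Delaunay tessellation field estimator}

The Delaunay tessellation field estimator (DTFE) is due to Schaap and Van de
Weygaert \cite{SchaWeyg00}. In the version studied by Van Lieshout
\cite{Lies09}, a point $x$ receives the value $(d+1)/|W(x\mid\varphi)|$, and the
estimate inside a Delaunay cell is the average over its $d+1$ vertices.
Equivalently, each point spreads a unit mass evenly over its contiguous cell.

\begin{defn}
\label{d:DTFE}
The estimator based on the whole of $\R^d$ is
$\widehat{\lambda_\infty(x_0)}:=f(x_0,\Phi)$, where
\begin{equation}
\label{e:f}
f(u,\varphi):=\sum_{x\in\varphi}
\frac{1\{u\in W(x\mid\varphi)\}}{|W(x\mid\varphi)|}.
\end{equation}
For $d=1$ and the window $A=[-w,w]$, $w>0$, put
$\Phi_A=(\Phi\cap A)\cup\{-w,w\}$ and
\[
\widehat{\lambda_w(x_0)}:=\sum_{x\in\Phi\cap A}
\frac{1\{x_0\in W(x\mid\Phi_A)\}}{|W(x\mid\Phi_A)|},\qquad x_0\in A.
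\]
\end{defn}

The {\em ghost points\/} $\pm w$ act as vertices but carry no mass. This is the
edge correction of \cite[Section~6]{Lies09}. A fixed $x_0$ almost surely lies in
a single Delaunay cell, so conventions on common faces play no role.

Van Lieshout \cite{Lies09}, see also \cite{Lies12}, reads off integral
expressions for the first two moments from the Campbell--Mecke theorem. The
work lies in evaluating them for Poisson processes, and culminates in
\cite[Theorem~8]{Lies09}:
\[
\lim_{w\to\infty}\Var\bigl(\widehat{\lambda_w(0)}\bigr)
=2\lambda^2(2-\pi^2/6).
\]
Her proof uses one- and two-fold Palm distributions to split the second moment
into eight terms. Six are border terms, which are shown to vanish in the limit
by separate calculations. Several identities for the exponential integral $E_1$
are needed, and the constant comes from the quoted value of
$\int_0^\infty ue^uE_1(u)^2\,du$.

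Our main purpose is to prove this theorem, Theorem~\ref{t:line} below, directly
from the definition. We first shorten the proof of its companion in $\R^d$. The
two proofs are independent of each other.

\section{Mean and variance for stationary Poisson point processes}
\label{S:space}

In \cite[Section~5]{Lies09}, the asymptotic mean and variance in $\R^d$ are
understood as those of $\widehat{\lambda_\infty(0)}$. Write
$\Phi_0=\Phi\cup\{0\}$ and $W_y=W(y\mid\Phi_0)$, and let $\EE_1$ stand for
expectation when $\lambda=1$.

\begin{thm}
\label{t:space}
(Van Lieshout \cite[Theorems~5 and~6]{Lies09})\\
The estimator $\widehat{\lambda_\infty(0)}$ has mean $\lambda$ and variance
$c_d\lambda^2$, where
\[
c_d=\EE_1\left[\frac{1}{|W_0|}\left\{1+\sum_{y\in\sN(0\mid\Phi_0)}
\frac{|W_0\cap W_y|}{|W_y|}\right\}\right]-1.
\]
\end{thm}

\begin{proof}
Since $f(0,\Phi)=\lambda f(0,\lambda^{1/d}\Phi)$ and $\lambda^{1/d}\Phi$ has
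unit intensity, we may take $\lambda=1$. For $k=1,2$, expand just one factor of
$f(0,\Phi)^k$ by (\ref{e:f}), apply (\ref{e:Mecke}), and translate by $-x$. By
stationarity and Tonelli's theorem,
\begin{equation}
\label{e:exchange}
\EE_1\left[f(0,\Phi)^k\right]
=\int_{\R^d}\EE_1\left[\frac{1\{-x\in W_0\}}{|W_0|}\,
f(-x,\Phi_0)^{k-1}\right]dx
=\EE_1\left[\frac{\int_{W_0}f(u,\Phi_0)^{k-1}\,du}{|W_0|}\right].
\end{equation}
For $k=1$ the right hand side is $1$. For $k=2$, by (\ref{e:f}), the numerator
equals $\sum_{y\in\Phi_0}|W_0\cap W_y|/|W_y|$. The term $y=0$ is $1$, and all
other non-zero terms belong to neighbours of $0$. So the second moment is
$c_d+1$.
\end{proof}

The rescaling and the case $k=1$ are as in \cite{Lies09}. The saving is that
the same line handles $k=2$, so that the diagonal and off-diagonal parts of the
square \cite[Lemmas~3 and~4]{Lies09} need not be separated. Identities such as
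(\ref{e:exchange}) are standard in Palm theory, where they are known as Neveu's
exchange formula or the mass transport principle \cite[Section~3]{LastThor09}.
Moradi {\em et al.\/} \cite[Section~3.1]{Mora19} treat the Voronoi estimator by
a related size-biasing argument, and use exponential spacings to compute its
variance on the line.

\section{Poisson processes on the line}

\subsection{Asymptotic variance of the DTFE}

We now prove the main theorem, with an error bound added.

\begin{thm}
\label{t:line}
(Van Lieshout \cite[Theorem~8]{Lies09})\\
For a stationary Poisson process on the line with intensity $\lambda>0$,
\[
\lim_{w\to\infty}\Var\bigl(\widehat{\lambda_w(0)}\bigr)
=\Var\bigl(\widehat{\lambda_\infty(0)}\bigr)
=2\lambda^2\left(2-\frac{\pi^2}{6}\right).
\]
For every $w>0$, the standard deviations of $\widehat{\lambda_w(0)}$ and
$\widehat{\lambda_\infty(0)}$ differ by at most $2/w$.
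\end{thm}

\begin{proof}
Let $T_{-2}<T_{-1}<0<T_1<T_2$ be the two nearest points of $\Phi$ on each side
of the origin, and put $I_{-1}=[T_{-2},T_1]$ and $I_1=[T_{-1},T_2]$. The
Delaunay cells of $\Phi_A$ are those of $\Phi$ intersected with $A$, so
\[
\widehat{\lambda_\infty(0)}=\sum_{i=\pm1}\frac{1}{|I_i|},\qquad
\widehat{\lambda_w(0)}=\sum_{i=\pm1}\frac{1\{T_i\in A\}}{|I_i\cap A|}.
\]
If $I_i\subseteq A$, the $i$-th terms of the two sums agree. Otherwise the
interval $I_i\cap A$ contains both $0$ and an end point of $A$, and both terms
lie in $[0,1/w]$. Therefore
\begin{equation}
\label{e:edge}
\left|\widehat{\lambda_w(0)}-\widehat{\lambda_\infty(0)}\right|\leq\frac{2}{w}.
\end{equation}
By the triangle inequality for standard deviations, it remains only to compute
the variance of $\widehat{\lambda_\infty(0)}$.

Write the lengths of the four spacings between $T_{-2}$ and $T_2$, from left to
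right, as
\[
sx,\qquad sz,\qquad s(1-x-y-z),\qquad sy,
\]
so that $s$ is their sum, $|I_1|=s(1-x)$ and $|I_{-1}|=s(1-y)$. The four lengths
have joint density $\lambda^4e^{-\lambda s}$, and the Jacobian of the
substitution is $s^3$. Integration over $z$ gives a factor $1-x-y$, and
$\int_0^\infty\lambda^4s^{3-k}e^{-\lambda s}\,ds=(3-k)!\,\lambda^k$. Hence, for
$k=1,2$,
\begin{equation}
\label{e:moments}
\EE\left[\widehat{\lambda_\infty(0)}^{\,k}\right]
=(3-k)!\,\lambda^k\int_0^1\!\int_0^{1-x}
\left(\frac{1}{1-x}+\frac{1}{1-y}\right)^{k}(1-x-y)\,dy\,dx.
\end{equation}
By the symmetry in $x$ and $y$, the only inner integrals required are
\[
\int_0^{1-x}(1-x-y)\,dy=\frac{(1-x)^2}{2},\qquad
\int_0^{1-x}\frac{1-x-y}{1-y}\,dy=1-x+x\log x.
\]
The first shows that the mean is $2\lambda\int_0^1(1-x)\,dx=\lambda$, and that
for $k=2$ each of the two squared terms contributes $\lambda^2/2$. Together
these cancel the squared mean, so the variance is the cross term
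\[
2\lambda^2\int_0^1\left(1+\frac{x\log x}{1-x}\right)dx
=2\lambda^2\left(1-\sum_{n=1}^\infty\frac{1}{(n+1)^2}\right)
=2\lambda^2\left(2-\frac{\pi^2}{6}\right).
\]
Here we expanded $x/(1-x)=\sum_{n\geq1}x^n$, integrated termwise by monotone
convergence, and used $\int_0^1x^n\log x\,dx=-(n+1)^{-2}$ and Euler's sum
$\sum_{n\geq1}n^{-2}=\pi^2/6$.
\end{proof}

\subsection{Moments of the DTFE for non-constant intensity}

It is remarked in \cite{Lies09} that an appeal to the formula for $c_d$ would
shorten the proof there a little, at the price of losing the moment formulae for
inhomogeneous processes. They are not needed for Theorem~\ref{t:line}, but the
nearest points on either side of $x_0$ give them too.

Let $\Phi$ now be a Poisson process on $A=[-w,w]$ with integrable intensity
function $\lambda(\cdot)$, and put $\Lambda(t,s)=\int_t^s\lambda(u)\,du$. We
account for the ghost points by unit atoms, setting
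\[
\nu^-(dt)=\lambda(t)\,dt+\delta_{-w}(dt),\qquad
\nu^+(ds)=\lambda(s)\,ds+\delta_{w}(ds).
\]

\begin{thm}
\label{t:inhom}
(Van Lieshout \cite[Theorem~7 and the proof of Theorem~8]{Lies09})\\
Fix $x_0\in A$, and let $Q$ be the measure
$e^{-\Lambda(t,s)}\,\nu^-(dt)\,\nu^+(ds)$ on $[-w,x_0]\times[x_0,w]$. Then
\begin{align*}
\EE\left[\widehat{\lambda_w(x_0)}\right]
&=\int\frac{\Lambda(t,s)}{s-t}\,dQ(t,s),\\
\EE\left[\widehat{\lambda_w(x_0)}^{\,2}\right]
&=\int\left\{\frac{\Lambda(t,s)}{(s-t)^2}
+2\int_t^{x_0}\frac{\lambda(x)}{s-x}\,dx
\int_{x_0}^s\frac{\lambda(y)}{y-t}\,dy\right\}dQ(t,s).
\end{align*}
\end{thm}

\begin{proof}
The right end point of the Delaunay cell containing $x_0$ has law
$e^{-\Lambda(x_0,s)}\,\nu^+(ds)$. On the event that it is not a ghost point,
this end point $y$ and its successor $s$ in $\Phi_A$ have joint law
\[
e^{-\Lambda(x_0,y)}\lambda(y)\,dy\;e^{-\Lambda(y,s)}\,\nu^+(ds)
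=e^{-\Lambda(x_0,s)}\,\lambda(y)\,dy\,\nu^+(ds),\qquad x_0<y<s.
\]
The mirror image statements hold on the left, and the two sides are independent.

Write $\widehat{\lambda_w(x_0)}=L+R$ for the contributions of the left and right
end points of the cell, a ghost point contributing zero. If the cell is $[t,y]$
and $y$ has successor $s$, then $R=1/(s-t)$. Integration over $y$ gives
$\EE[R^k]=\int\Lambda(x_0,s)\,(s-t)^{-k}\,dQ$, and likewise
$\EE[L^k]=\int\Lambda(t,x_0)\,(s-t)^{-k}\,dQ$. Adding these for $k=1$ and $k=2$
yields the mean and the first term of the second moment. Finally, $LR$ vanishes
unless $\Phi_A$ has successive points $t<x<y<s$ with $x<x_0<y$, in which case it
equals $1/((y-t)(s-x))$. These four points have joint law
$\lambda(x)\lambda(y)\,dx\,dy\,dQ(t,s)$, so $2\,\EE[LR]$ is the remaining term.
\end{proof}

As the joint law of the two end points of the cell, $Q$ is a probability
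measure. For constant intensity $\Lambda(t,s)/(s-t)=\lambda$, so the estimator
is unbiased throughout $A$, which is \cite[Corollary~3]{Lies09}.

\section{Discussion}

Two observations account for the brevity of the proof of Theorem~\ref{t:line}.
First, a contiguous cell that covers the origin and reaches the border is long,
and so contributes little. The resulting bound (\ref{e:edge}) holds pattern by
pattern and replaces the six border terms of \cite{Lies09}. Secondly, the
estimator is homogeneous of degree $-1$ in four exponential spacings.
Integrating out their sum first leaves a rational function on a triangle, and
the exponential integral never appears. This substitution is classical: it
expresses that the sum of independent, identically distributed exponential
variables is independent of their proportions \cite{Pyke65}.

The passage to the limit does require an argument, and would not follow from
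Theorem~\ref{t:space} alone. Indeed, suppose the ghost points are omitted. When
$A$ contains exactly two points $-a<0<b$, the estimate at the origin is then
$2/(a+b)$. Its second moment is therefore at least
$4\lambda^2e^{-2\lambda w}\int_0^w\int_0^w(a+b)^{-2}\,da\,db=\infty$ for every
$w$.

Apart from the error bound, the statements of
Theorems~\ref{t:space}--\ref{t:inhom} are Van Lieshout's, and the contribution
of this note lies in the proofs. All theorem numbers and comparisons refer to
\cite{Lies09}; the full text of the later article \cite{Lies12} was not
available to us. We know of no derivation of Theorem~\ref{t:line} by other
authors.

\end{document}
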